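# Iterated Surrogate Constraint Duality in Linear 0–1 Programming

Claude

*Autonomous unpublished manuscript*

A surrogate relaxation replaces the $m$ constraints of a linear 0–1 program by $K$ nonnegative combinations of them. When a duality gap remains, one may adjoin all linear consequences of all such relaxations and begin again. This paper studies how many such rounds are needed, in the worst case, to close the gap of a problem in $n$ variables when no objective cutoff is adjoined. One round suffices if $K\ge m$. For $K=1<m$ the answer has order $n^2$: we construct a problem with two constraints that needs this many rounds, matching Del Pia's recent upper bound for the weaker Chvátal cuts. For $2\le K<m$, with $K$ at most polynomial in $n$, the answer has order $n/\log K$, and $K+1$ constraints already force it. The same order holds for all $2\le K\le 2^n$ when $m\ge 2^n$.

SURROGATE duality rests on the hope that a few well chosen combinations of the constraints can stand in for all of them. Glover [14] gave necessary and sufficient conditions for this to happen with one surrogate constraint, with several, and with a Lagrangean term added to the objective. These conditions tell when the gap is zero. They do not tell how much further work a nonzero gap represents, or what an additional surrogate constraint is worth.

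Both questions become quantitative when the relaxation is repeated. Every inequality valid for a surrogate problem is valid for the primal, and may enter the next generation of surrogate constraints. Chvátal cuts and lifted cover inequalities arise in this way. We allow the most generous form of the process, in which a round uses every choice of multipliers and extracts every inequality that follows. Our lower bounds therefore hold however well the multipliers are chosen and the surrogate problems solved.

Three conclusions emerge for the worst case. First, the complete solution of all single-constraint relaxations is faster than Chvátal's rounding of right-hand sides by at most a constant factor. Second, passing from one surrogate constraint to two saves a factor of order $n$, while passing from two to $K<m$ saves only a factor of order $\log K$. Third, the number of original constraints is immaterial once it exceeds $K$. The last two statements are proved for $K$ polynomially bounded in $n$.

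## 1. THE PRIMAL PROBLEM AND THE ITERATED SURROGATE DUAL

It is convenient to give the binary variables the values $\pm1$. Let $X=\{-1,1\}^n$ and $\bar X=[-1,1]^n$. The primal problem is

$$P:\ \min_{x\in X} f(x),\quad\text{subject to}\quad g(x)\le 0,$$

where $f$ and the $m$ components of $g$ are affine. Its optimal value is $v$. Products of vectors are dot products, and $\|\cdot\|$ is the Euclidean norm. A *halfspace* is a set $\{x: cx\le b\}$, with $c=0$ permitted.

For a nonnegative $K\times m$ matrix $u$, put $X(u)=\{x\in X: ug(x)\le0\}$. The *$K$-surrogate closure* of the polytope $Q=\{x\in\bar X:g(x)\le 0\}$ is

$$S_K(Q)=\bigcap_{u\ge0}\operatorname{conv}X(u).$$

By linear programming duality, every halfspace containing $Q$ contains all points of $\bar X$ that satisfy some single surrogate constraint. Hence

$$S_K(Q)=\bigcap \operatorname{conv}(X\cap H_1\cap\dots\cap H_K),\tag{1}$$

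where $H_1,\dots,H_K$ range over the halfspaces containing $Q$. Only finitely many different sets occur in (1). Thus $S_K(Q)$ is a polytope, and it lies between $\operatorname{conv}(Q\cap X)$ and $Q$.

Starting from $Q_0=\{x\in\bar X:g(x)\le0\}$, define

$$Q_{r+1}=S_K(Q_r),\qquad v_r=\min_{x\in Q_r}f(x),\qquad \Gamma_r=v-v_r .$$

Here $\Gamma_0$ is the Lagrangean duality gap. To relate the later gaps to the composite dual of reference 14, let $g(x)\le0$ describe $Q_r$. Then

$$v_r\ \le\ \sup_{u\ge0,\,z\ge0}\ \min_{x\in X(u)}\{f(x)+zg(x)\}\ \le\ v_{r+1}.$$

The first inequality follows on taking $u=0$. The second holds because $Q_{r+1}$ lies in $\operatorname{conv}X(u)$ and satisfies $zg(x)\le 0$. Solving the composite dual exactly can therefore save at most one round.

Let $R(n,m,K)$ be the least $r$ such that $\Gamma_r=0$ for every feasible problem with $n$ variables and $m$ constraints.

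**MAIN THEOREM.** *The following hold as $n\to\infty$.*

(a) *If $K\ge m$, then $R(n,m,K)\le1$.*

(b) *If $m\ge2$, then $R(n,m,1)=\Theta(n^2)$.*

(c) *Fix $\alpha>0$. If $2\le K<m$ and $K\le n^\alpha$, then $R(n,m,K)=\Theta(n/\log K)$.*

(d) *If $2\le K\le2^n\le m$, then $R(n,m,K)=\Theta(n/\log K)$.*

*The implied constants are absolute, except that the lower constant in* (c) *depends on $\alpha$.*

Part (a) is immediate, since the original constraints may serve as the surrogates. The upper bound in (b) follows from a result quoted in Section 2. Everything else is proved in Sections 3–5.

Repeating a constraint changes nothing. Adding a variable that occurs nowhere does not reduce any gap, since by (1) the new $Q_r$ contains $Q_r\times\{1\}$. Our examples may therefore have fewer than $m$ constraints and fewer than $n$ variables.

## 2. BACKGROUND AND PRELIMINARIES

Surrogate constraints originate with Glover [13], and their general theory with Greenberg and Pierskalla [15]. Karwan and Rardin [17] showed that the multiple and composite dual functions lack quasiconcavity. Müller et al. [18] gave a convergent method for the multiple surrogate dual.

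The closure $S_1$ is the knapsack closure of Fischetti and Lodi [11], and $S_K$ is the 0–1 form of the $K$-aggregation closure of Bodur et al. [4]. The latter authors bounded the number of rounds from below by a logarithm of the integrality gap. They also observed that a theorem of Pokutta and Schulz [19] yields polytopes requiring $\Omega(n/\log n)$ rounds. Those polytopes have exponentially many constraints. Fleming et al. [12] proved a linear lower bound on the depth of refutations of certain parity systems, when each inequality may be any consequence of two earlier ones. Their systems have a number of constraints that grows with $n$.

More is known about Chvátal cuts [5]. Eisenbrand and Schulz [10] proved that $O(n^2\log n)$ rounds of these cuts take any polytope in the unit cube to its integer hull. Del Pia [9] has improved this to $O(n^2)$, and Rothvoß and Sanità [20] had shown that $\Omega(n^2)$ rounds can be necessary. A Chvátal cut is valid for the binary points of one halfspace containing $Q$, so $S_1(Q)$ lies in the Chvátal closure of $Q$. Both closures respect inclusion. Del Pia's theorem thus gives the upper bound in (b) (see Note 1).

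Section 3 takes its plan from Rothvoß and Sanità: choose weights that are hard to approximate, and follow a point on the diagonal that sinks by a factor $1-O(1/n)$ in each round. Their argument concerns integer normals and cuts parallel to the inequality being rounded. We must handle every real normal and every facet of the resulting knapsack polytope. We do this with a Fourier estimate, in the manner of Davenport and Heilbronn [8], that is uniform over all perturbations of the weights.

Section 4 shows that $K$ surrogate constraints reduce the squared radius of a ball by only $O(\log K)$. The proof uses pipage rounding [1] with a concave estimator, an idea of Harvey and Olver [16]. The upper bound in that section adapts sequential convexification [2], and the example is the cropped cube of reference 6.

Section 5 starts from the cone of Cook, Kannan, and Schrijver [7], on which split cuts do not converge finitely. We use a base with $K+1$ inequalities in dimension $O(\log K)$, and encode the cone in binary variables so redundantly that surrogate constraints gain little from the encoding.

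## 3. A SINGLE SURROGATE CONSTRAINT

**THEOREM 1.** *There are constants $c_1,C_1>0$ such that, for every large $n$, some feasible problem with $n$ variables, two constraints, and rational coefficients of $O(n)$ bits satisfies, for $K=1$,*

$$\Gamma_r\ge\tfrac12(1-C_1/n)^r\,\Gamma_0>0\qquad\text{for all } r\le c_1n^2 .$$

Two surrogate constraints close this gap at once. With one, each further binary digit of accuracy costs on the order of $n$ rounds. The proof requires three lemmas.

**DENSITY LEMMA.** *There are constants $\gamma>0$ and $\eta\in(0,\frac12]$ with the following property. For large $N$, put $\epsilon=2^{-\lfloor\gamma N\rfloor}$. There is a vector $a\in[1,2]^N$, whose entries are integer multiples of $\epsilon^2$, such that whenever*

$$\epsilon\le\delta\le1/N,\qquad \|c-a\|_1\le\eta\delta N,\tag{2}$$

*and $|t|\le6$, some $x\in\{-1,1\}^N$ satisfies $|cx-t|\le\delta$.*

*Proof.* The function $\varphi(s)=(1-s^2)(\sin s/s)^4$ is nonpositive for $|s|\ge1$, and its integral is $2\pi/3-\pi/2=\pi/6$. It is integrable and entire of exponential type 4. Hence

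$$\varphi(s)=\int_{-4}^4\psi(\xi)\cos(\xi s)\,d\xi,$$

with $\psi$ continuous and $\psi(0)=1/12$. Fix $\theta_0\in(0,\frac16]$ such that $\psi\ge1/24$ on $[-\theta_0,\theta_0]$.

Choose the $a_i$ independently and uniformly in $[1,2]$. For $|\theta|\ge\theta_0$, the mean of $\sin^2(\theta a_i)$ is at least $(1-|\sin\theta/\theta|)/2$, and so at least a constant $\mu\in(0,\frac12]$. By Hoeffding's inequality, $\sum_i\sin^2(\theta a_i)\ge\mu N/2$ except with probability $\exp(-\mu^2N/2)$.

Take $\gamma=\mu^2/32$. For large $N$, some $a$ satisfies this inequality at every point of a grid of spacing $\mu/16$ in $[\theta_0,4/\epsilon]$. The sum is $2N$-Lipschitz in $\theta$, so it is at least $3\mu N/8$ on the whole interval. Rounding the $a_i$ to multiples of $\epsilon^2$ changes it by at most $4\epsilon N$, which leaves at least $\mu N/4$.

Take a positive rational $\eta\le\mu/32$, and assume (2). For $|\theta|\le4/\delta$, replacing $a$ by $c$ changes the sum by at most $|\theta|\,\|c-a\|_1\le\mu N/8$. Since $|\cos s|\le\exp(-\frac12\sin^2s)$,

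$$\prod_i|\cos(\theta c_i)|\le \exp(-\mu N/16)\qquad(\theta_0\le|\theta|\le4/\delta).\tag{3}$$

The average of $\varphi((cx-t)/\delta)$ over all sign vectors $x$ is $\delta$ times

$$\int_{|\theta|\le4/\delta}\psi(\delta\theta)\cos(\theta t)\prod_i\cos(\theta c_i)\,d\theta .$$

By (2), every $c_i$ lies in $[\frac12,\frac52]$. The integrand is therefore positive for $|\theta|\le\theta_0$, and at least $1/96$ for $|\theta|\le1/N$. By (3), the range $|\theta|>\theta_0$ contributes $O(\epsilon^{-1}\exp(-\mu N/16))$, which is exponentially small. The average is thus positive, and some $x$ has $|cx-t|\le\delta$. ∎

From now on, $a$ denotes the vector of length $8N$ formed from eight copies of the vector just constructed.

**SPREADING LEMMA.** *Let $c\in\mathbb R^{8N}$ and $\delta$ satisfy* (2), *let $|t|\le1$, and let the coordinates of $w$ sum to zero. Then some sign vector $x$ satisfies*

$$|cx-t|\le\delta\quad\text{and}\quad wx\ge\|w\|_1/4 .$$

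*Proof.* One of the eight copies has an index set $I$ with $\|w_I\|_1\le\|w\|_1/8$. Let $J$ be its complement, and let

$$A=\max\{w_Jx_J:\ c_Jx_J=0,\ x_J\in[-1,1]^J\}.$$

By duality, $A=\|w_J-\lambda c_J\|_1$ for some $\lambda$. Since $c$ is positive, summing the coordinates of $w_J-\lambda c_J$ gives $|\lambda|\,\|c_J\|_1\le A+\|w_I\|_1$. Hence $\|w_J\|_1\le2A+\|w_I\|_1$, and $A\ge3\|w\|_1/8$.

A basic optimal solution has at most one coordinate different from $\pm1$. Round it so that $w_Jx_J$ does not decrease. Then $|c_Jx_J|\le5$, and the density lemma supplies $x_I$ with $|cx-t|\le\delta$. Finally, $wx\ge A-\|w_I\|_1\ge\|w\|_1/4$. ∎

Let $Y$ be the set of sign vectors with $ax\le\epsilon$. Let $e$ be the multiple of the all-ones vector for which $ae=1$. There is a sign vector with $|ax|\le\epsilon$, and both it and its negative belong to $Y$. Thus $0\in\operatorname{conv}Y$.

**HEIGHT LEMMA.** *Suppose a halfspace $H$ contains $Y$ and the point $he$, where $0\le h\le\eta/8$. Then the convex hull of the sign vectors in $H$ contains a point $h'e$ with*

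$$h'\ge\Big(1-\frac{16}{\eta N}\Big)h-N\epsilon .$$

*Proof.* If $h<N\epsilon$, take $h'=0$. Otherwise $he$ violates $ax\le\epsilon$. Add a nonnegative multiple of this inequality to the one defining $H$, so that the sum is tight at $he$. The sum holds on $Y$. A sign vector that satisfies the sum satisfies one of its two parts (an observation recalled in Note 1 of reference 14), and in either case it lies in $H$.

We may therefore assume that $H=\{x:cx\le h(ce)\}$. Since $0\in\operatorname{conv}Y$, we have $ce\ge0$.

Write $c=(ce)a+w$, so that $we=0$. The spreading lemma, applied to $a$ with $t=0$ and $\delta=\epsilon$, gives a point of $Y$ at which $cx\ge\|w\|_1/4-(ce)\epsilon$. Hence

$$\|w\|_1\le4(ce)(h+\epsilon)\le8h(ce).$$

If $ce=0$, then $H$ is the whole space and there is nothing to prove. Otherwise scale so that $ce=1$. Then (2) holds with $\delta=8h/(\eta N)$.

Let $Z$ be the set of sign vectors with $h-2\delta\le cx\le h$. By the spreading lemma with $t=h-\delta$, every vector orthogonal to $e$ has a nonnegative product with some member of $Z$. Thus $\operatorname{conv}Z$ cannot be strictly separated from the line through $e$, and it contains a point $h'e$. We have $Z\subset H$ and $h'=c(h'e)\ge h-2\delta$. ∎

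*Proof of Theorem 1.* Put $N=\lfloor(n-1)/8\rfloor$ and $h_0=\eta/16$. Introduce one more binary variable $\tau$, and consider the following form of Chvátal's triangle [5]:

$$\min\ -ax,\quad\text{subject to}\quad ax+h_0\tau\le h_0+\epsilon,\qquad ax-h_0\tau\le h_0+\epsilon .$$

The feasible set is $Y\times\{-1,1\}$. Hence $-\epsilon\le v\le0$ and $\Gamma_0\le h_0+\epsilon$.

Put $\kappa=1+16/\eta$ and $h_r=h_0(1-\kappa/N)^r$. The point $(h_0e,0)$ lies in $Q_0$. We show that $(h_re,0)\in Q_r$ implies $(h_{r+1}e,0)\in Q_{r+1}$, provided $h_r\ge N^2\epsilon$.

Let $cx+c'\tau\le b$ hold on $Q_r$. Its sections at $\tau=\pm1$ are $cx\le b_\pm$, where $b_\pm=b\mp c'$. Both sections contain $Y$, so $b_\pm\ge0$. Set $h_\pm=h_rb_\pm/b$ if $b>0$, and $h_\pm=h_r$ if $b=0$. These two numbers lie in $[0,\eta/8]$ and have mean $h_r$, and each $h_\pm e$ lies in the corresponding section.

Apply the height lemma to both sections and average. The convex hull of the binary solutions of $cx+c'\tau\le b$ then contains $(h'e,0)$ for some

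$$h'\ge(1-16/(\eta N))h_r-N\epsilon\ge h_{r+1}.$$

It also contains the origin, and therefore $(h_{r+1}e,0)$. By (1), the induction step follows.

Since $\epsilon$ is exponentially small in $N$, the condition $h_r\ge N^2\epsilon$ holds for all $r\le c_1n^2$ with a suitable $c_1$. In this range $\Gamma_r\ge h_r-\epsilon\ge(1-N^{-2})h_r$, which proves the theorem with $C_1=9\kappa$. ∎

## 4. MULTIPLE SURROGATE CONSTRAINTS

For the rest of the paper, let $E=50+192\ln K$.

**THEOREM 2.** *Let $K\ge2$. For every problem, $Q_r$ is the convex hull of the feasible points as soon as $r\ge n/\lfloor\log_2K\rfloor$. For $n\ge5$, there is a feasible problem with fewer than $2^n$ constraints such that $\Gamma_r=\Gamma_0>0$ for all $r\le(n-5)/E$.*

The lower bound depends on a rounding lemma, which we state in the form needed in Section 5. Divide the coordinates into *blocks* of four. The *digit* of a block is half the sum of its coordinates. At a sign vector, each digit is an integer between $-2$ and $2$. A *fiber* is the set of points of the cube that have prescribed integer digits.

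Call a coordinate *fractional* if it differs from $\pm1$. By parity, no block of a point in a fiber has exactly one fractional coordinate. The directions of the smallest face of the fiber containing the point are spanned by differences of two unit vectors, taken at fractional coordinates of a common block. The number of fractional coordinates is therefore at most twice the dimension of this face. In particular, the vertices of a fiber are sign vectors.

**ROUNDING LEMMA.** *Let $p$ lie in a fiber $F$, and let each of the halfspaces $H_1,\dots,H_K$ contain*

$$\{q\in F:\ \|q\|^2\le\|p\|^2+E\}.$$

*Then for every vector $c$, some vertex $x$ of $F$ lies in all the $H_k$ and satisfies $cx\ge cp$.*

*Proof.* Discard any $H_k$ that contains $F$. For each remaining $k$, let $q^k$ be the point of least norm in the closure of the convex set $F\setminus H_k$. Then $\|q^k\|^2\ge\|p\|^2+E$, and every $x\in F\setminus H_k$ satisfies $q^kx\ge\|q^k\|^2$. With $w^k=q^k-p$, every such $x$ thus satisfies

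$$2p(x-p)+2w^k(x-p)-\|w^k\|^2=2q^kx-\|q^k\|^2-\|p\|^2\ge E.\tag{4}$$

We find a vertex at which (4) fails for every $k$. Define

$$\Psi(x)=\sum_k\prod_i\Big(1+\frac{w^k_i(x_i-p_i)}{16}\Big)^{1/6}.$$

On the cube, the expressions in parentheses lie in $[\frac34,\frac54]$. The geometric mean of six positive affine functions is concave, so $\Psi$ is concave in every direction having at most six nonzero coordinates. Also, $\Psi(p)\le K$.

Start at $p$. Suppose the smallest face of $F$ containing the current point has dimension at least three. Take three independent differences of unit vectors parallel to that face. Some nonzero combination of them is orthogonal to both $p$ and $c$, and it has at most six nonzero coordinates. At one end of the chord of the face in this direction, $\Psi$ is no larger than at the current point. Move to that end, thereby lowering the dimension.

The process stops at a point $x'$ with at most four fractional coordinates, for which

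$$p(x'-p)=0,\qquad cx'=cp,\qquad\Psi(x')\le K.$$

Each summand of $\Psi(x')$ is at most $K$. Taking logarithms and using $\ln(1+s)\ge s-s^2$ for $|s|\le\frac14$, we obtain

$$w^k(x'-p)\le\|w^k\|^2/4+96\ln K .$$

Choose a vertex $x$ of the final face with $cx\ge cx'$. It differs from $x'$ in at most four coordinates. Hence $2p(x-p)\le16$, and

$$2w^k(x-x')\le\|w^k\|^2/2+2\|x-x'\|^2\le\|w^k\|^2/2+32 .$$

The left side of (4) is therefore at most $48+192\ln K<E$. ∎

The familiar argument by basic solutions preserves all $K$ surrogate constraints exactly, and pays for about $K$ fractional variables. Here only two linear forms are preserved. The $K$ constraints enter through a single sum, which accounts for the logarithm.

*Proof of Theorem 2.* Put $k=\lfloor\log_2K\rfloor$, and let $cx\le b$ hold at all feasible points. We show by induction that it holds on $Q_r\cap G$ for every face $G$ of the cube of dimension at most $rk$. For $r=0$ this is the hypothesis.

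Let $G$ have dimension at most $(r+1)k$. Its vertices are covered by at most $2^k\le K$ faces $G_i$ of dimension at most $rk$. The $\ell_1$ distance $d_i(x)$ from $x$ to $G_i$ is affine on the cube. For large $\lambda$, the inequality $cx\le b+\lambda d_i(x)$ holds at every vertex of $Q_r$, and hence on $Q_r$. A vertex of $G$ that satisfies all these inequalities satisfies $cx\le b$. By (1), and because $G$ is a face, every point of $Q_{r+1}\cap G$ is a convex combination of such vertices. This completes the induction, and taking $G=\bar X$ proves the first assertion.

For the second, let $N=4\lfloor(n-1)/4\rfloor$ and consider

$$\min\ -\tau,\quad\text{subject to}\quad\sigma x+(1+\tau)/4\le N\quad\text{for all }\sigma\in\{-1,1\}^N .$$

The feasible points are exactly those with $\tau=-1$. Let $F$ be the fiber in $[-1,1]^N$ whose digits are all zero. Since $\sqrt{N(N-1)}\le N-\frac12$, the polytope $Q_0$ contains $(q,1)$ whenever $q\in F$ and $\|q\|^2\le N-1$.

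By the rounding lemma and (1), $Q_r$ contains $(q,1)$ whenever $q\in F$ and $\|q\|^2\le N-1-rE$. For $r\le(n-5)/E$ this includes $(0,1)$, so $v_r=-1$. ∎

Theorem 2 gives part (d) of the main theorem and the upper bound in (c).

## 5. PROBLEMS WITH ONE CONSTRAINT IN EXCESS

The preceding example might suggest that slow convergence requires many more constraints than surrogates. In fact one more is enough.

**THEOREM 3.** *Fix $\alpha>0$. There are a constant $c_2>0$, depending on $\alpha$, and an absolute constant $C_2$ with the following property. For large $n$ and $2\le K\le n^\alpha$, some feasible problem with $n$ variables and $K+1$ constraints has $\Gamma_0\le1$ and*

$$\Gamma_r\ge K^{-C_2(r+1)}\qquad\text{for all } r\le c_2\,n/\log K .$$

### The base

Let $d=\lceil\log_2K\rceil$ and $D=d+1$, and write $y=(y_0,\dots,y_d)$. Choose nonempty binary words $\pi^1,\dots,\pi^K$ of length at most $d$ such that every word of length $d$ begins with exactly one of them. (Take the leaves of a binary tree.) Define

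$$A_0(y)=2-y_0,\qquad A_i(y)=\sum_{l:\,\pi^i_l=0}y_l+\sum_{l:\,\pi^i_l=1}(y_0-y_l)\quad(1\le i\le K).$$

No integer $y$ makes all the $A_i$ positive. Indeed, $A_0(y)>0$ gives $y_0\le1$. Form the word whose $l$th letter is 0 if $y_l\le0$ and 1 otherwise. If this word begins with $\pi^i$, then $A_i(y)\le0$.

Let $B$ be the set of integer $y$ at which all the $A_i$ are nonnegative. It contains $0$ and the points

$$y^0=(2,1,\dots,1),\qquad y^i=(1,\pi^i,0,\dots,0)\quad(1\le i\le K).$$

We have $A_i(y^j)\ge1$ whenever $i\ne j$. Hence all the $A_i$ are at least $\frac12$ on the set of midpoints

$$M=\{(y^i+y^j)/2:\ 0\le i<j\le K\}.$$

A vector is *half-integral* if twice it is integral.

**PATH LEMMA.** *From any point of $M$, at most $d$ half-integral steps lead to $y^*=y^0/2$, and one more leads to any prescribed $y^i$. The total $\ell_1$ length is at most $2D$. For each step from $y$ to $y+\Delta$, there is a half-integral $\Delta'$ with $\|\Delta'\|_1\le2D$ such that both points $y-\Delta\pm\Delta'$ lie in $B$.*

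*Proof.* Suppose the start is $(y^j+y^{j'})/2$ with $j,j'\ge1$. Its zeroth coordinate is 1, and its others lie in $\{0,\frac12,1\}$. Change those others to $\frac12$, one at a time. Each $A_i$ with $i\ge1$ remains at least $\frac12$, since its terms are nonnegative and any changed term equals $\frac12$.

A step changes each such $A_i$ by at most $\frac12$, so $A_i(\bar y)\ge0$ at the reflected point $\bar y=y-\Delta$. These $A_i$ are homogeneous, and $A_0(2\bar y)=0$. Thus $2\bar y\in B$, and $\Delta'=\bar y$ serves.

If the start is $(y^0+y^j)/2$, go to $y^*$ in one step. The reflected point is the midpoint of $y^0$ and $2y^j$, both of which lie in $B$. In the last step, from $y^*$ to $y^i$, the reflected point is $y^0-y^i\in B$. The length bounds follow by inspection. ∎

### The encoding

Split the indices $0,\dots,d$ into $T$ groups of size at most $\frac12\log_2n$. Since $K\le n^\alpha$, we can take $T$ bounded in terms of $\alpha$. Put $L=\lfloor n/(64T)\rfloor$. We use blocks of two kinds.

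The *chain* consists of blocks numbered $1,\dots,L$, with digits $t_1,\dots,t_L$. Define

$$h(x)=\sum_{j=1}^L4^{\,j-L-2}\,t_j(x).$$

On the cube, $|h|<\frac12$. At a sign vector, $h$ has the sign of the nonzero chain digit of highest index, if there is one.

The *pool* consists of blocks labeled by vectors in $\{0,1\}^D$. For a group of size $k$, use each of the $2^k$ labels supported on that group for $\lfloor n/(8T2^k)\rfloor$ blocks. Let $y(x)$ be the sum, over the pool, of digit times label.

An *$l$-pair* consists of two pool blocks whose labels differ exactly in position $l$. Changing their digits by opposite amounts changes only $y_l$. The blocks belonging to the group of $l$ can be partitioned into $l$-pairs, and there are at least $n/(8T)-\sqrt n$ of these blocks. For large $n$, each $l$ therefore has at least $2L$ disjoint $l$-pairs, and $L\ge10D$. At most $n$ variables have been used.

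The problem is

$$\min\ -h(x),\quad\text{subject to}\quad h(x)\le A_i(y(x))\quad(0\le i\le K).\tag{5}$$

At a sign vector the right sides are integers, not all positive. Such a vector is therefore feasible exactly when $y(x)\in B$ and $h(x)\le0$. Taking all digits zero shows that $v=0$.

Call a point of the cube *regular* if its pool digits are integers, apart from some disjoint *exceptional* pairs. There may be at most one exceptional $l$-pair for each $l$, and both its digits must be odd multiples of $\frac12$. At a regular point, $y_l$ fails to be an integer exactly when there is an exceptional $l$-pair.

**TRANSFER LEMMA.** *Let $p$ be regular, with the squares of its pool coordinates summing to less than $L/4$. Let $\Delta$ be half-integral, with $\|\Delta\|_1\le2D$. Then there is a vector $\rho$, supported on at most $16\|\Delta\|_1$ pool coordinates, such that $y(\rho)=\Delta$ and both $p+\rho$ and $p-\rho$ are regular points of the cube.*

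*Proof.* Call a block *free* if its digit is an integer and its coordinates lie in $[-\frac12,\frac12]$. Write each $|\Delta_l|$ as a sum of whole units and at most one half unit. For each whole unit, take an unused $l$-pair of free blocks. Set $\rho=\frac12$ on one block and $\rho=-\frac12$ on the other, according to the sign of $\Delta_l$.

If $p$ has no exceptional $l$-pair, treat the half unit in the same way with the values $\pm\frac14$. This pair becomes exceptional.

If $p$ has an exceptional $l$-pair, use that pair for the half unit. Each of its blocks has an odd coordinate sum, whereas a nearest sign vector has an even sum. Hence $\sum(1-|p_i|)\ge1$ on each block. We can thus choose $|\rho_i|\le1-|p_i|$, with $\rho$ summing to $1$ on one block and to $-1$ on the other, in the required order. Both digits become integers in both $p+\rho$ and $p-\rho$.

At most $2\|\Delta\|_1\le4D$ pairs are used, each with eight coordinates. Fewer than $L+2D$ blocks fail to be free. Thus fewer than $L+10D\le2L$ blocks are ever unavailable, and a suitable pair always remains. ∎

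### The surviving points

For $0\le j\le L$, let $\omega_j(p)$ be $j/4$ plus the sum of $p_i^2$ over the pool and the chain blocks above $j$. Call $p$ *$s$-admissible* if

(i) $p$ is regular and $y(p)\in M$; and

(ii) for some $j$, all chain digits above $j$ vanish and $\omega_j(p)\le s$.

No condition is placed on chain blocks $1,\dots,j$. Every admissible point lies in $Q_0$, because $h<\frac12\le A_i$ there. Put $E'=E+33D$.

**SURVIVAL LEMMA.** *Let $s+E'<L/4$. If a polytope $Q$ contains the feasible points of* (5) *and all $(s+E')$-admissible points, then $S_K(Q)$ contains all $s$-admissible points.*

*Proof.* Suppose an $s$-admissible point $p$ lies outside $S_K(Q)$. By (1), there are halfspaces $H_1,\dots,H_K\supset Q$ and an inequality $cx\le b$ that fails at $p$ but holds at every sign vector in $H_1\cap\dots\cap H_K$. In particular, the inequality holds at every feasible point.

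*First, we move the violation to each $y^i$.* Follow the steps of the path lemma from $y(p)$. Before each step we have a regular point, again called $p$, that violates $cx\le b$ and whose chain digits above some $j$ vanish.

Let $j'$ be the first chain block above $j$ whose coordinates all lie in $[-\frac12,\frac12]$. Every block skipped has squared norm greater than $\frac14$. Hence $j'$ exists if $\omega_j(p)<L/4$, and

$$\omega_{j'}(p)\le\omega_j(p)+\tfrac14 .$$

Take $\rho$ from the transfer lemma for the current step $\Delta$, and also set $\rho=\frac12$ on block $j'$. Then

$$\omega_{j'}(p\pm\rho)\le\omega_j(p)+\tfrac14+16\|\Delta\|_1 .$$

There are at most $D$ steps, of total length at most $2D$. All these weights therefore stay below $s+33D<L/4$. This justifies each choice of $j'$ and each use of the transfer lemma.

The point $p-\rho$ has digit $-1$ at $j'$ and zero digits above. Apply the transfer lemma to it, with the vector $\Delta'$ of the path lemma. This writes $p-\rho$ as the midpoint of two regular points with $y\in B$. Their pool digits are integers. Each of the two is thus a convex combination of sign vectors having the same digits in the pool and in the chain from $j'$ upward. These sign vectors have $y\in B$ and $h<0$, so they are feasible.

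It follows that $c(p-\rho)\le b$, and hence $c(p+\rho)>b$. Replace $p$ by $p+\rho$ and $j$ by $j'$.

The steps leading to $y^*$ do not depend on $i$, and neither does the chain block $J$ used in the last step. We obtain regular points $p^0,\dots,p^K$, whose chain digits above $J$ vanish, such that

$$y(p^i)=y^i,\qquad cp^i>b,\qquad\omega_J(p^i)\le s+33D .$$

At $y^*$ there is an exceptional $l$-pair for each $l\ge1$. The last step moves each of these pairs by a half unit. It changes no other pool block, except that for $i=0$ it moves one further $0$-pair by a whole unit. Consequently the pool digits of any $p^i$ and $p^{i'}$ agree outside these $D$ disjoint pairs. On each pair they either agree or differ by $\pm(1,-1)$.

*Second, we round.* In each $p^i$, replace chain blocks $1,\dots,J$ by sign vectors without decreasing $cp^i$, and hold them fixed. All remaining digits are integers, so they determine a fiber $F^i$ in the remaining coordinates. Up to the constant $J/4$, the squared norm in these coordinates is $\omega_J$.

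No vertex of $F^i$ lies in all the $H_k$ and satisfies $cx\ge cp^i$. By the rounding lemma, some point $q^i\in F^i$ with $\omega_J(q^i)\le s+E'$ lies outside one of the $H_k$.

*Third, we count.* There are $K+1$ points $q^i$ and only $K$ halfspaces. Two points $q^i$ and $q^{i'}$ therefore lie outside the same $H_k$, and so does their midpoint $q$.

The pool digits of $q$ are the averages of those of $p^i$ and $p^{i'}$, so $q$ is regular. Moreover $y(q)\in M$, the chain digits of $q$ above $J$ vanish, and $\omega_J(q)\le s+E'$ by convexity. Hence $q$ is $(s+E')$-admissible, and $q\in Q\subset H_k$. This is a contradiction. ∎

*Proof of Theorem 3.* By the survival lemma and induction, $Q_r$ contains every $s$-admissible point for which $s+rE'<L/4$. Let

$$j=L-1-\lceil4(rE'+32D)\rceil .$$

Since $E'$ and $D$ are $O(\log K)$, we have $j\ge1$ for $r\le c_2n/\log K$, with a suitable $c_2$.

Apply the transfer lemma to the origin with any $\Delta\in M$, and set the four coordinates of chain block $j$ equal to 1. The resulting point is $(j/4+32D)$-admissible, so it lies in $Q_r$. Its value of $h$ is $2\cdot4^{\,j-L-2}\ge K^{-C_2(r+1)}$. Since $v=0$ and $|h|<\frac12$, the theorem follows. ∎

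Theorem 3 gives the lower bound in (c), and completes the proof of the main theorem.

## 6. CONCLUSIONS

For linear 0–1 programs with polynomially many constraints, the worst-case number of rounds of surrogate relaxation is now known to within a constant factor for every number $K$ of surrogate constraints. It is at most one when $K\ge m$. Otherwise it has order $n^2$ for $K=1$ and order $n/\log K$ for $K\ge2$. The second surrogate constraint is thus worth far more than any later one short of the $m$th.

The lower bounds apply to the depth of any derivation in which each inequality follows, over the binary points, from $K$ nonnegative combinations of earlier ones (see Note 2). In particular, the quadratic behavior of Chvátal cuts cannot be removed by stronger reasoning about a single aggregated constraint.

## NOTES

1. Reference 9 is a preprint, and it is used only for the upper bound in (b). The earlier theorem of reference 10 gives $O(n^2\log n)$ there. None of the lower bounds depends on either result.

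2. As in reference 14, the objective is not among the constraints that are combined. If one adjoins a cutoff that excludes every feasible point, then $n$ rounds suffice even for $K=1$, because a polytope in the unit cube without integer points has Chvátal rank at most $n$ [3]. The example of Theorem 2 still requires $\Omega(n/\log K)$ rounds to become empty, since its surviving points have $\tau=1$. Theorems 1 and 3 make no claim about this variant. We also leave open the exact order of $R(n,m,K)$ when $K$ is superpolynomial in $n$ and $K<m<2^n$.
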